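# Inferring random k-SAT formulas in near-quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inference of a random $k$-SAT formula on $n$ variables from independent, uniformly random satisfying assignments. This is model selection for a Markov random field with hard constraints of order $k$ on a sparse random hypergraph. The standard algorithm examines all $\Theta(n^k)$ possible clauses.

For every fixed $k\ge3$ and every fixed clause density below the satisfiability threshold, we give an algorithm that takes $n^{o(1)}$ samples and, with probability $1-o(1)$, returns in time $n^{2+o(1)}$ a formula with exactly the same solutions. For $k\ge4$ it returns the original clauses. The proof assumes neither decay of correlations nor any description of the solution space.

## 1 Introduction

### 1.1 Background

In model selection, one observes independent samples from a Markov random field (MRF) and must recover the interactions that define it. An algorithm is judged by the number of samples it needs and by its running time.

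Pairwise interactions are by now well understood. The exhaustive neighborhood search of Bresler, Mossel and Sly [6] has been superseded, for Ising models, by algorithms with nearly quadratic running time [5, 14]. Srivastava and Wang [18] treated hard constraints on the sparse random graph $\mathcal G(n,d/n)$. They recover the graph from $n^{O(1/\log\log n)}$ samples of the hard core model in time $n^{2+o(1)}$, with no use of correlation decay. Their algorithm keeps every edge that no sample contradicts. They ask for extensions to other hard constraint models, and single out $n^{2+o(1)}$ as the running time to aim for on sparse random graphs.

For interactions of order $k$, the general algorithms take time $n^{\Theta(k)}$ [13, 14]. In the worst case this cannot be improved without faster algorithms for sparse parities with noise [14]. Gaitonde, Moitra and Mossel [11] obtain nearly quadratic time, but they observe a trajectory of the Glauber dynamics in place of independent samples.

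The basic sparse random model with hard constraints of order $k$ is random $k$-SAT. Here the elimination algorithm, which keeps every clause that no sample violates, goes back to Valiant [20]. Feng, Yang, Yu and Zhang [9] showed that for $k\ge10^5$ and density at most $2^{k-\tilde O(k^{4/5})}$, it learns the formula exactly from $\tilde O(n^{\exp(-\sqrt k)})$ samples, in time $\tilde O(n^{k+\exp(-\sqrt k)})$. They ask whether the density can be raised to $2^k/\mathrm{poly}(k)$, and whether subpolynomially many samples suffice. The satisfiability threshold $\alpha_{\rm sat}(k)$ is about $2^k\log2$. For large $k$, the solutions shatter into well separated clusters long before this threshold, and no efficient algorithm is then known to find even one of them [2].

### 1.2 Contributions

We show that the running time achieved in [18] for the hard core model is attainable for random $k$-SAT in the whole satisfiable phase.

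**Theorem 1.1** (Informal)**.** *Fix $k\ge3$ and $0<\alpha<\alpha_{\rm sat}(k)$, and let $\Phi$ be a random $k$-SAT formula with $n$ variables and $\lfloor\alpha n\rfloor$ clauses. There is an algorithm that takes $n^{o(1)}$ uniformly random solutions of $\Phi$ and, with probability $1-o(1)$, outputs in time $n^{2+o(1)}$ a $k$-CNF formula equivalent to $\Phi$. For $k\ge4$ the output is the set of clauses of $\Phi$.*

The exponent $2$ does not depend on $k$. The theorem also answers the two questions from [9] quoted above, although our failure probability over the formula is $o(1)$ where theirs is $o(1/n)$. Our $o(1)$ terms decay extremely slowly, and we make no claim of practicality.

The algorithm has two stages. The first finds all but $o(n)$ clauses. As in Bresler's algorithm [5], it grows a small set around each variable by looking at one further variable at a time. The difficulty is that long-range correlations might cancel the pairwise effect of a clause. We rule this out by hiding the unknown clause among *decoy* clauses, which the algorithm imposes by discarding samples. Only a bounded number of these exchangeable clauses can have their effect cancelled.

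The second stage finds the remaining clauses by peeling, as in the decoding of erasure codes [16]. When just one clause at a variable is unknown, an exact identity reveals it.

Both stages rest on lower bounds for marginals. We show that every assignment to $k$ variables that is consistent with the nearby clauses has probability $n^{-o(1)}$, at every density below the threshold. This is a form of the *resilience* property of [9]. We deduce it from the Lipschitz continuity of the entropy, using small subformulas that behave as soft clauses. The entropy estimate adapts the interpolation method [1, 4, 10] and the recent proofs of the satisfiability conjecture by Carenini [7] and OpenAI [17] (see [12]).

Section 3 gives the algorithm and the formal statement, Theorem 3.1. Section 4 proves the bounds on marginals, and section 5 analyzes the first stage. The entropy estimate is proved in appendix A.

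## 2 Preliminaries

Throughout, $k\ge3$ and $0<\alpha<\alpha_{\rm sat}(k)$ are fixed, $m=\lfloor\alpha n\rfloor$ and $d=2k\alpha$. Constants may depend on $k$ and $\alpha$. Logarithms are natural, $\log^*$ is the iterated logarithm, and "w.h.p." means with probability $1-o(1)$.

### 2.1 Random formulas

An assignment is a vector $\sigma\in\{\pm1\}^n$. A literal is a function $\pm\sigma_v$, and it is true when it equals $1$. We write $Z(F)$ for the number of solutions of a formula $F$, and $\mu_F$ for the uniform distribution on them.

The formula $\Phi_{n,m}$ has $m$ clauses of $k$ *positions* each, filled with independent uniform literals. We write $\Phi=\Phi_{n,m}$. A formula is *proper* if no clause repeats a variable. The formula $\Phi$ is proper with probability bounded away from zero, and conditioned on this it is the usual random $k$-SAT formula. Statements that hold w.h.p. therefore survive the conditioning, and we compute without it.

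We define $\alpha_{\rm sat}$ as the supremum of those $a$ for which $\Phi_{n,\lfloor an\rfloor}$ is satisfiable w.h.p. It is known to be a sharp threshold, common to the two models [7, 8, 12, 17].

A *short clause* has $k-1$ literals. We denote by $R_i$ a conjunction of $i$ independent uniform literals, and by $\Xi_j$ a conjunction of $j$ independent uniform short clauses. Two variables are adjacent if they share a clause, and $\Gamma_j(K)$ is the set of variables within distance $j$ of a set $K$.

For a set $U$ of variables, $F^U$ is $F$ with the clauses meeting $U$ deleted, still regarded as a formula on all the variables. The *$U$-pattern* of $F$ records which positions hold variables of $U$, and the literals there.

**Observation 2.1.** *Let $F=\Phi_{n',m'}$ with $n'\ge n/2$ and $m'\le m$, and fix $U$. Given the $U$-pattern, the other positions hold independent uniform literals outside $U$. The number $N$ of clauses meeting $U$ satisfies $\mathbf E z^N\le e^{d|U|z}$ for $z\ge1$. If an assignment $\xi$ to $U$ and a condition $Q$ on the other variables together imply all these clauses, then*
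$$Z(F\wedge\xi\wedge Q)=2^{-|U|}Z(F^U\wedge Q),\qquad\text{while}\qquad Z(F)\le Z(F^U).\tag{1}$$

### 2.2 Sparsity and entropy

**Lemma 2.2.** *There is $\epsilon_0>0$ such that w.h.p.:*

*(a) any $c\le\epsilon_0\log n$ clauses of $\Phi$ contain at least $(k-1)c$ distinct variables;*

*(b) in any nonempty set of at most $\epsilon_0n$ clauses, some variable occurs exactly once.*

*Proof.* The expected number of sets of $c$ clauses on at most $v$ variables is at most $\binom mc\binom nv(v/n)^{kc}$. For $v=(k-1)c-1$ this is $e^{O(c)}/n$. For $v=\lfloor kc/2\rfloor$ it is $(O(\sqrt{c/n}))^c$. Sum over $c$. □

The next lemma is proved in appendix A.

**Lemma 2.3.** *There is a locally Lipschitz function $\phi$ on $(0,\alpha_{\rm sat})$ with the following property. For each $a$ in this interval and each $\epsilon>0$ there is $\gamma>0$ such that, uniformly over $|m'/n-a|\le\gamma$,*
$$\mathbf P\big[\,|\log Z(\Phi_{n,m'})-n\phi(a)|>\epsilon n\,\big]=O(n^{-1/20}).$$

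## 3 Inference in the k-SAT model

### 3.1 The algorithm

The algorithm receives $s$ independent samples from $\mu_\Phi$. It maintains a set $\Psi$ of clauses, initially empty. To *test* a set $S$ of variables means to add to $\Psi$ every clause on $k$ distinct variables of $S$ that no sample violates. Put $t=\lceil\log\log^*n\rceil$.

**Search.** For each literal $\ell$, with variable $x$:

- For each $j=1,\dots,t$, perform the following run.
  - Draw independent uniform short clauses $D_2,\dots,D_j$. Retain the first $\lceil\log^4n\rceil$ samples that satisfy all the decoys $\ell\vee D_i$. Abandon the run if there are too few.
  - Put $S_0=\{x\}$. For $u=0,\dots,t-1$, define the *type* of $v\notin S_u$ as the vector of empirical means of $\sigma_v\mathbf 1\{\sigma_{S_u}=\xi\}$, for $\xi\in\{\pm1\}^{S_u}$, over the retained samples. Each entry is rounded down to a multiple of $2^{-|S_u|}/t$. Form $S_{u+1}$ by adding to $S_u$ the first variable of each type.
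- Let $S(\ell)$ be the union of the sets $S_t$ from these runs, and test $S(\ell)$.

**Peeling.** Place all variables in a queue. While it is nonempty, remove a variable $x$ and proceed as follows.

- Let $\chi(\sigma)$ indicate that every clause of $\Psi$ containing $x$ has a true literal on another variable.
- For each literal $y$ not on $x$, compute the empirical mean of $\sigma_x\,\chi\,\mathbf 1\{y=1\}$ over all samples. Mark the variable of $y$ if this mean has absolute value at most $s^{-1/3}$.
- If at most $k$ variables are marked, test the set consisting of them and $x$. Whenever a new clause enters $\Psi$, place its variables in the queue.

The output is $\Psi$.

**Theorem 3.1.** *Fix $k\ge3$ and $0<\alpha<\alpha_{\rm sat}(k)$, and condition $\Phi$ on being proper. There is a constant $c=c(k,\alpha)$ such that if*
$$s\ge\exp\left(c\cdot\frac{\log n}{(k-1)^{\log^*n}}\right),$$
*then w.h.p. the algorithm halts in time $O(n^2s)$, and $\Psi$ is equivalent to $\Phi$ and contains every clause of $\Phi$. For $k\ge4$ it contains no other clause. The probability is over the formula, the samples and the decoys.*

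The theorem follows from two results, proved in sections 4 and 5 respectively. Put $r=3k+3$. An assignment is a *local solution at $K$* if it satisfies all clauses of $\Phi$ contained in $\Gamma_r(K)$.

**Theorem 3.2.** *There is $\theta=\exp(-\Theta(\log n/(k-1)^{\log^*n}))$ such that w.h.p. $\Phi$ is satisfiable and the following hold simultaneously for all sets $K$ of at most $k$ variables. The set $\Gamma_r(K)$ contains $o(\log n)$ variables and clauses. For every local solution $\sigma$ at $K$, a sample from $\mu_\Phi$ agrees with $\sigma$ on $\Gamma_2(K)$ with probability at least $\theta$.*

**Theorem 3.3.** *If $s\ge\log^5n$, then w.h.p. all but $o(n)$ clauses of $\Phi$ have their variables in $S(\ell)$, where $\ell$ is the first literal of the clause.*

*Remark 3.1.* Every solution is a local solution. So Theorem 3.2 says in particular that each assignment to $k$ variables has probability either $0$ or at least $\theta$. By [9, Proposition 2.2], Valiant's algorithm then needs only $O(\theta^{-1}\log n)$ samples, including in the model of [9] where clauses may repeat variables.

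### 3.2 Proof of Theorem 3.1

Assume the conclusions of Lemma 2.2 and Theorem 3.2, and choose $c$ so that $s\ge\theta^{-4}$. Note that $1/\theta$ exceeds every power of $\log n$. By Lemma 2.2(a), each clause shares two variables with at most one other clause.

**The clauses that pass a test.** Consider a clause on a set $K$ of $k$ distinct variables. If its falsifying assignment extends to a local solution at $K$, then a sample violates it with probability at least $\theta$. By a union bound, w.h.p. all such clauses are violated by some sample.

Otherwise, substituting the falsifying assignment into the clauses inside $\Gamma_r(K)$ gives an unsatisfiable formula. Take a minimal unsatisfiable subformula, with $p$ clauses. A minimal unsatisfiable formula has more clauses than variables [3], so Lemma 2.2(a) gives $(k-1)p\le k+p-1$. There are two possibilities. Either $p=1$, and our clause belongs to $\Phi$. Or $p=2$ and $k=3$, and our clause is the resolvent of two clauses of $\Phi$ that share two variables.

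Thus $\Psi$ only ever contains clauses of $\Phi$ and, for $k=3$, such resolvents. All are implied by $\Phi$. There are $O(n)$ of them, and $o(\log n)$ at each variable.

Consequently the peeling stage can only ask for means of functions from a fixed family of size $n^{2+o(1)}$. By Hoeffding's inequality, w.h.p. all these empirical means are accurate to within $s^{-1/3}$.

**A single missing clause.** Suppose that $x$ is removed from the queue when exactly one clause $C$ of $\Phi$ containing $x$ is absent from $\Psi$. Let $\mathcal E$ be the event that $\chi=1$ and the literal on $x$ is the only true literal of $C$. Flipping $x$ pairs up all the solutions with $\chi=1$ that lie outside $\mathcal E$. Hence
$$\big|\mathbf E_{\mu_\Phi}[\sigma_x\,\chi\,\mathbf 1\{y=1\}]\big|=\mu_\Phi(\mathcal E\cap\{y=1\}).\tag{2}$$
This vanishes when $y$ is another literal of $C$, so the other $k-1$ variables of $C$ are marked.

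Now let $y$ be a literal on a variable $v$ outside $C$, and let $U$ consist of $v$ and the variables of $C$. Apart from at most one exceptional $v$, no clause other than $C$ lies inside $U$. By Lemma 2.2(a), any $p\ge2$ clauses other than $C$ inside $\Gamma_r(\{x,v\})$ have at least $(k-1)(p+1)-(k+1)\ge p$ variables outside $U$. For non-exceptional $v$, Hall's theorem therefore assigns distinct variables outside $U$ to all these clauses.

Set each assigned variable so as to satisfy its clause. Make $y$ true, and make the literal on $x$ the only true literal of $C$. The result is a local solution at $\{x,v\}$, in which all clauses inside $\Gamma_r(\{x,v\})$ other than $C$ hold for both values of $x$. The same is then true of a resolvent of two of them. A resolvent of $C$ and $C'$ contains the literal assigned to $C'$. Hence $\chi=1$.

The event in (2) is determined by $\Gamma_2(\{x,v\})$, so it has probability at least $\theta>2s^{-1/3}$. Thus $v$ is not marked. At most $k$ variables are marked, and the test finds $C$.

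**Conclusion.** By Theorem 3.3, w.h.p. at most $\epsilon_0n$ clauses are missing after the search. Suppose some are still missing when the queue empties. By Lemma 2.2(b), some variable lies in exactly one of them. That clause would have been found the last time the variable left the queue, a contradiction.

For the running time, note that $|S_{u+1}|\le|S_u|+(2t2^{|S_u|}+1)^{2^{|S_u|}}$. So $|S_t|$ is bounded by a tower of twos of height $O(t)$, and
$$|S_t|\le\log\log n\qquad\text{for large }n.\tag{3}$$
The search therefore takes time $(n^2+ns)\log^{O(1)}n$. The peeling stage makes $O(n)$ removals, each taking time $O(ns)$. □

## 4 Lower bounds on marginals

We prove Theorem 3.2 in three steps. We first bound a small negative moment of the probability that some random literals are all true. We then raise the order of this moment, and finally pass from random literals to arbitrary ones.

### 4.1 A small negative moment

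For satisfiable $F$, put $\mathrm{cost}_F(A)=\min\{\log n,-\log\mu_F(A)\}$. For unsatisfiable $F$ the cost is zero.

**Lemma 4.1.** *There are constants $\lambda_0\in(0,1/100]$ and $M$ such that for large $n$, all $0\le a<n$, $0\le b\le m$ and $i,j\ge0$,*
$$\psi(a,b,i,j):=\mathbf E\exp\big(\lambda_0\,\mathrm{cost}_F(R_i\wedge\Xi_j)\big)\le2^{a+b+j}M^i.$$
*Here $F=\Phi_{n-a,m-b}$, $R_i$ and $\Xi_j$ are independent and use the same $n-a$ variables.*

The exponential lies in $[1,n^{1/100}]$, so events of probability $O(n^{-1/20})$ contribute $o(1)$ to such expectations. We use this repeatedly.

Given $F$, a condition $\Xi$ and a number $w$, call a literal $y$ *expensive* if $F$ is satisfiable, $\mu_F(\Xi)\ge1/n$ and $\mu_F(y=1\mid\Xi)<e^{-w}$. The main step is to show that few literals are expensive, even when costly instances receive extra weight.

**Lemma 4.2.** *For every $\delta>0$ there is $w$ such that the following holds for every sufficiently small fixed $\lambda_0>0$, large $n$, and $a,b,j\le\log n$. Let $F=\Phi_{n-a,m-b}$, $\Xi=\Xi_j$ and a uniform literal $\ell$ be independent. Put $Y=\exp(\lambda_0\,\mathrm{cost}_F(\Xi\wedge\ell))$, and let $\eta$ be the fraction of literals that are expensive. Then $\mathbf E[Y\eta]\le\delta\,\mathbf EY$.*

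*Proof.* Fix a small $\epsilon>0$. Call the first $\lfloor\epsilon(n-a)\rfloor$ variables *inner*, and the others *outer*. For an integer $A$, a *gadget* consists of the two clauses
$$y_1\vee\dots\vee y_{k-1}\vee z,\qquad y_k\vee\neg z\vee u_1\vee\dots\vee u_{k-2},$$
together with $A$ further clauses for each $u_i$, each consisting of $\neg u_i$ and $k-1$ new variables. The *terminals* $y_1,\dots,y_k$ are arbitrary outer literals. All other variables of the gadget are distinct, are inner, and occur nowhere else in $F$.

Summing over these inner variables gives a constant times a weight $g$. If some terminal is true, then $g\in[1,2]$. Otherwise the gadget is *violated*, and
$$g=\kappa:=1-\big(1+(1-2^{1-k})^A\big)^{2-k}.$$
Note that $\kappa>0$, and $\kappa\to0$ as $A\to\infty$.

The clauses and inner variables of a gadget form a tree. So the expected number of gadgets among the first half of the clauses is $\Theta(n)$. Changing one clause changes this number by $O(1)$. By McDiarmid's inequality there is $c_0\in(0,\alpha/8)$ such that, with $N=\lfloor c_0n\rfloor$, the following holds with probability $1-e^{-\Omega(n)}$: the first half contains $N$ gadgets, and $N$ of the last $2N$ clauses are entirely outer. This event depends only on the inner pattern. On it, select the first $N$ such gadgets and the first $N$ such clauses. Let $V(\sigma)$ count the selected gadgets violated by $\sigma$.

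*Few gadgets are violated.* Exchange the terminals of the $i$th selected gadget with the literals of the $i$th selected clause, for every $i$, and then delete the last $2N$ clauses. (If no selection was made, only delete.) By Observation 2.1, the result $F^*$ is distributed as $\Phi_{n-a,m-b-2N}$. An assignment that satisfies all clauses of $F$ outside the selected gadgets gives weight at least $1$ to each of the rewired gadgets. Therefore
$$\mathbf E_{\mu_F}\,\kappa^{-V}\le2^N\,Z(F^*)/Z(F).$$
By Lemma 2.3, with probability $1-O(n^{-1/20})$ the last ratio is at most $e^{c_1N}$. Here $c_1$ depends only on the Lipschitz constant of $\phi$ on $[\alpha/2,\alpha]$, and in particular not on $A$ or $c_0$. Choose $A$ so that $\kappa^\epsilon\le e^{-c_1-2}$. Then, with the same probability,
$$\mu_F(V\ge\epsilon N)\le e^{-N}.\tag{4}$$

*Moving one gadget.* Choose a uniform index $I\le N$, and obtain $F'$ from $F$ by redrawing the terminals of gadget $I$. Then $(F',\Xi,\ell,I)$ has the same law as $(F,\Xi,\ell,I)$. Except with probability $O(\log n/n)$, neither $\Xi$ nor $\ell$ involves an inner variable of this gadget. For any event not involving these variables, the probabilities under $\mu_F$ and $\mu_{F'}$ differ by a factor of at most $\Lambda=4/\kappa^2$. Choose $w$ with $k\Lambda^2e^{-w}\le1/2$, and require $\Lambda^{\lambda_0}\le2$. Then $Y\le2Y'$, where $Y'$ is defined from $F'$.

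Let $\eta_1$ be the fraction of outer literals that are expensive for $F$. With conditional probability $\eta_1^k$, all the new terminals are of this kind. In that case $\mu_{F'}(\Xi)\ge1/(\Lambda n)$, and gadget $I$ is violated with probability at least $1/2$ under $\mu_{F'}(\cdot\mid\Xi)$. Using the equality of laws, averaging over $I$, and applying (4), we get
$$\mathbf E[Y\eta_1^k]\le4\,\mathbf E\Big[Y\,\mathbf 1\{\mu_F(\Xi)\ge1/(\Lambda n)\}\,\mathbf E_{\mu_F}[V/N\mid\Xi]\Big]+o(1)\le5\epsilon\,\mathbf EY.$$
Since $\eta\le\epsilon+\eta_1$, Hölder's inequality gives $\mathbf E[Y\eta]\le(\epsilon+(5\epsilon)^{1/k})\mathbf EY$. □

*Proof of Lemma 4.1.* Put $M=8e^{4d}$. Apply Lemma 4.2 with $\delta=1/(4M)$, and take $\lambda_0$ small enough that also $e^{\lambda_0w}\le5/4$. Let $\Theta$ be the supremum of the ratios $\psi(a,b,i,j)/(2^{a+b+j}M^i)$, which is finite. The ratio is at most $1$ if $i=j=0$ or $a+b+i+j>\log n$. We show that all other ratios are at most $\frac34\Theta+o(1)$, uniformly. This forces $\Theta\le1$.

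Suppose $i\ge1$, and let $x$ be the variable of the last literal of $R_i$. Except with probability $O(\log n/n)$, it occurs nowhere else in $R_i\wedge\Xi_j$, and at most once in each clause of $F$. Removing $x$ from the $N$ clauses containing it leaves $N$ uniform short clauses. By Observation 2.1,
$$\psi(a,b,i,j)\le2\,\mathbf E\,\psi(a+1,b+N,i-1,j+N)+o(1).$$
The ratio is thus at most $(4/M)\,\mathbf E[4^N]\,\Theta+o(1)\le\Theta/2+o(1)$.

Suppose $i=0$ and $j\ge1$. Let $\Xi$ consist of the first $j-1$ short clauses, and let $\ell,y$ be the first two literals of the last one. These exist because $k\ge3$. If $y$ is not expensive, then $\mathrm{cost}_F(\Xi_j)\le\mathrm{cost}_F(\Xi)+w$. In any case $\mathrm{cost}_F(\Xi_j)\le\mathrm{cost}_F(\Xi\wedge\ell)$. Lemma 4.2 gives
$$\psi(a,b,0,j)\le\tfrac54\psi(a,b,0,j-1)+\delta\,\psi(a,b,1,j-1),$$
so the ratio is at most $\frac12(\frac54+\frac14)\Theta$. □

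### 4.2 Raising the order of the moment

Fix a sufficiently large constant $M_0\ge2M$, and define
$$\lambda_i=\lambda_0(k-1)^i,\qquad M_{i+1}=\exp(M_i^k),\qquad A_0=\log n,\qquad A_{i+1}=A_i^{k-1}\log n.$$
Let $T$ be the largest integer with $M_{T+r+1}\le n$, and put $L=(\log n)/(2\lambda_T)$. We have $M_{i+1}\ge e^{M_i}$, while the numbers $u_i=(k+1)M_i^k$ satisfy $u_{i+1}\le e^{u_i}$. Hence $T=\log^*n+O(1)$. Also $\lambda_{i+1}\le M_i$ and $A_T=n^{o(1)}$.

For a formula $F$ on $n$ variables and a real number $y$, put
$$X_y(F)=\min\{L,(y-\log Z(F))_+\},\qquad W_i(F,y)=\sum_{q\ge0}M_i^{-q}\,\mathbf E_{R_q}e^{\lambda_iX_y(F\wedge R_q)}.$$
Let $y_i(F)$ be the largest $y\le n$ with $W_i(F,y)\le A_i$, or $-\infty$ if there is none. Deleting clauses cannot decrease $y_i(F)$.

Suppose $y=y_i(F)$ is finite, and $R$ consists of $q$ independent literals drawn uniformly from outside a set of at most $n/2$ variables. The law of $R$ has density at most $2^q$ with respect to that of $R_q$, so
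$$\mathbf E_R\,e^{\lambda_iX_y(F\wedge R)}\le A_i(2M_i)^q.\tag{5}$$

**Lemma 4.3.** *W.h.p. $\Phi$ is satisfiable and $y_T(\Phi)\ge\log Z(\Phi)$.*

*Proof.* Write $z=\log Z(\Phi)$, and let $\mathcal G_i$ be the event that $\Phi$ is satisfiable and $W_i(\Phi,z)\le A_i$. By Lemma 4.1 and Markov's inequality, $\mathcal G_0$ holds w.h.p.

Let $i<T$ and $q\le\log n$, and let $U$ be the set of variables of $R_q$. Except with probability $O(\log^2n/n)$, these variables are distinct and no clause has two positions in $U$. The exceptional event contributes at most $1$ below, because $e^{\lambda_{i+1}L}\le\sqrt n$. Each of the $N$ clauses meeting $U$ then has $k-1$ other literals. Let $R^{(p)}$ be the conjunction of the $p$th of these over all $N$ clauses.

On $\mathcal G_i$ we have $y:=y_i(\Phi^U)\ge z$. So (1) gives $X_z(\Phi\wedge R_q)\le q+X_y(\Phi^U\wedge R^{(p)})$ for each $p$. Therefore
$$e^{\lambda_{i+1}X_z(\Phi\wedge R_q)}\le e^{\lambda_{i+1}q}\prod_{p=1}^{k-1}e^{\lambda_iX_y(\Phi^U\wedge R^{(p)})}.$$
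We enlarge $\mathcal G_i$ to the event $y>-\infty$, which depends only on $\Phi^U$. Given $R_q$, the $U$-pattern and $\Phi^U$, the factors are independent. By (5) and Observation 2.1,
$$\mathbf E\big[\mathbf 1_{\mathcal G_i}e^{\lambda_{i+1}X_z(\Phi\wedge R_q)}\big]\le1+A_i^{k-1}e^{q(\lambda_{i+1}+d(2M_i)^{k-1})}\le1+A_i^{k-1}(M_{i+1}/2)^q.$$
The final bound is trivial for $q>\log n$. Summing over $q$ gives $\mathbf E[\mathbf 1_{\mathcal G_i}W_{i+1}(\Phi,z)]\le4A_i^{k-1}$. Hence $\mathbf P[\mathcal G_i\setminus\mathcal G_{i+1}]\le4/\log n$, and we sum over $i<T$. □

### 4.3 Proof of Theorem 3.2

**Sizes of neighborhoods.** Explore $\Gamma_r(v)$ breadth first. Until $n/2$ variables have been seen, the exploration is dominated by a branching process with offspring law $(k-1)\mathrm{Bin}(m,2k/n)$. Let $N_j$ be the total size of this process up to generation $j$. Then $\mathbf Ez^{N_{j+1}}\le z\exp(d(\mathbf Ez^{N_j})^{k-1})$. For $z=M_{T+1}$, induction gives $\mathbf Ez^{N_r}\le M_{T+r+1}\le n$. So w.h.p. $|\Gamma_r(v)|\le3\log n/M_T^k$ for all $v$.

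By Lemma 2.2(a), each $\Gamma_r(K)$ then contains at most
$$H:=6k\log n/M_T^k$$
variables and clauses in total. Note that $H=o(\log n)$, $H\le L$ and $(2M_T)^H=n^{o(1)}$.

**Chains.** A *chain* consists of sets of variables $U_0\subseteq\dots\subseteq U_r$ and disjoint sets of clause indices $\mathcal C_0,\dots,\mathcal C_{r-1}$, with $|U_0|\le k$ and $|U_r|+\sum_j|\mathcal C_j|\le H$. It is *present* if every clause in $\mathcal C_j$ meets $U_j$, and every variable of $U_{j+1}\setminus U_j$ occurs in a clause of $\mathcal C_j$.

Write $u_0=|U_0|$, $u=|U_r|$ and $c=\sum_j|\mathcal C_j|$. Presence is witnessed by $c+u-u_0$ distinct positions. So the expected number of present chains with these parameters is at most
$$\frac{n^u}{u!}\,\frac{m^c}{c!}\,(r+1)^{u+c}\Big(\frac{ku}n\Big)^c\Big(\frac{kc}n\Big)^{u-u_0}\le n^ke^{O(H)}.$$
In total, the expected number is at most $n^{k+o(1)}$.

Level $j$ of a present chain is *clean* if every clause in $\mathcal C_j$ has a position outside $U_r$. In that case let $Q_j$ be the conjunction, over these clauses, of the literals in the first such positions. A clean level *fails* if $y=y_T(\Phi^{U_j})$ is finite and $X_y(\Phi^{U_j}\wedge Q_j)=L$.

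Fix a chain and condition on the $U_r$-pattern, which determines presence and cleanness. Condition further on all positions except those of $Q_j$. This determines $\Phi^{U_j}$. It also determines which later levels fail, since neither $\Phi^{U_{j'}}$ nor $Q_{j'}$ involves a clause of $\mathcal C_j$ when $j'>j$. By (5), level $j$ fails with conditional probability at most
$$A_T(2M_T)^He^{-\lambda_TL}=n^{-1/2+o(1)}.$$
So any $2k+1$ given levels all fail with probability at most $n^{-k-1/2+o(1)}$. It follows that w.h.p. no present chain has $2k+1$ failing levels.

**The chain of a local solution.** Let $\sigma$ be a local solution at $K$. Put $U_j=\Gamma_j(K)$ for $j\le2$. Let $\mathcal C_0$ consist of the clauses meeting $U_0$, and $\mathcal C_1$ of the other clauses meeting $U_1$. For $2\le j<r$, let $\mathcal C_j$ consist of the clauses that meet $U_j$ but have no literal on $U_j$ that is true under $\sigma$. Form $U_{j+1}$ by adding the variable of one true literal from each of them. This is a present chain.

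Suppose $p$ clauses at levels $j\ge2$ lie entirely in $U_r$. The witnessing positions can be chosen so that each clause at these levels contains at most two of them. As $k\ge3$, the clauses of the chain have at least $c+u-u_0+p$ positions in $U_r$. They therefore contain at most $(k-1)c+u_0-p$ variables, and Lemma 2.2(a) gives $p\le k$.

So at least $2k+1$ of the $3k+1$ levels $j\ge2$ are clean, and one of them does not fail. For that level, (1) and Lemma 4.3 give
$$Z(\Phi\wedge\sigma|_{U_j})\ge2^{-H}Z(\Phi^{U_j}\wedge Q_j)\ge2^{-H}e^{y_T(\Phi^{U_j})-L}\ge e^{-2L}Z(\Phi).$$
Since $U_j\supseteq\Gamma_2(K)$, the theorem holds with $\theta=e^{-2L}$. □

## 5 Finding most of the clauses

We now prove Theorem 3.3. If the search misses a variable, then many other variables had the same type, and their average imitates it. We will show that the effect of a clause on one of its own variables can rarely be imitated in this way. The relevant averages lie in the convex sets
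$$\mathcal L_B=\Big\{\sum_vw_v\sigma_v:\ \sum_v|w_v|\le B,\ \max_v|w_v|\le B/t\Big\}.$$
Flipping one variable changes a function in $\mathcal L_B$ by at most $2B/t$. This is $o(1)$ for bounded $B$.

### 5.1 A regularity lemma

The following lemma subtracts from each variable the part that such averages can predict. Its proof combines the energy increment argument behind strong regularity lemmas [15] with a boosting step as in [19].

**Lemma 5.1.** *For each $\delta>0$ there is $B^*$ such that the following holds for every probability measure on $\{\pm1\}^n$, with norms and inner products taken in its $L^2$ space. There are $B\in[1,B^*]$ and $\pi_v\in\mathcal L_B$ whose residuals $\rho_v=\sigma_v-\pi_v$ have $\|\rho_v\|\le1$ and satisfy $\frac1n\sum_v\Delta_v(f)\le\delta$ for every function $f$ with $|f|\le1$. Here*
$$\Delta_v(f)=|\langle\rho_v,f\rangle|+\sup\{|\langle\rho_v,fg\rangle|:\ g\in\mathcal L_{3B},\ \|fg\|\le1\}.$$

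*Proof.* It suffices to prove the bound $14\delta$ for $\delta<1$. For $B\ge1$ put
$$\tau=\frac{\delta^2}{2B^2},\qquad K=\frac B{\delta\tau},\qquad h=\Big\lceil\frac1{\delta\tau^2}\Big\rceil,\qquad B^+=2^h(B+K).$$
The quantity $\mathcal R(B)=\frac1n\sum_v\min_{\pi\in\mathcal L_B}\|\sigma_v-\pi\|^2$ is nonincreasing and lies in $[0,1]$. Iterating $B\mapsto B^+$ from $B=1$ at most $\delta^{-2}$ times, we reach $B$ with $\mathcal R(B)-\mathcal R(B^+)\le\delta^2$. Let the $\pi_v$ be minimizers for this $B$.

We construct auxiliary residuals $q_v$, starting from $q_v=\rho_v$. Call $v$ *busy* if $|\langle q_v,q_z\rangle|>\tau$ for at least $t/K$ variables $z$. Let $\bar q_v$ be the average of $\pm q_z$ over these $z$, with signs making the inner products positive. In one round, we simultaneously replace $q_v$ by $q_v-\tau\bar q_v$ for all busy $v$. Each replacement lowers $\|q_v\|^2$ by at least $\tau^2$. So one of the first $h$ rounds begins with at most $\delta n$ busy variables, and we stop there.

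If all $\sigma_v-q_v$ lie in $\mathcal L_{B'}$ before a round, they lie in $\mathcal L_{2B'+K}$ after it. So at the end they lie in $\mathcal L_{B^+}$. The parallelogram law, applied to $\rho_v$ and $q_v$, gives
$$\frac1n\sum_v\|\rho_v-q_v\|^2\le4\big(\mathcal R(B)-\mathcal R(B^+)\big)\le4\delta^2.$$
Replacing $\rho_v$ by $q_v$ thus changes the average of $\Delta_v(f)$ by at most $4\delta$. Busy variables contribute at most $2\delta$ to the new average.

For a function $\varphi$ with $\|\varphi\|\le1$, let $p$ be the number of non-busy $v$ with $|\langle q_v,\varphi\rangle|>\delta/B=\sqrt{2\tau}$. Summing these $q_v$ with suitable signs gives
$$2\tau p^2\le\Big\|\sum\pm q_v\Big\|^2\le p\,(t/K+\tau p),$$
so $p\le\delta t/B$. Taking $\varphi=f$, the first term of $\Delta_v$ contributes at most $2\delta$ from non-busy variables. Taking $\varphi=f\sigma_z$ for each $z$, there are at most $n\delta t/B$ pairs $(v,z)$ with $v$ non-busy and $|\langle q_v,f\sigma_z\rangle|>\delta/B$. The second term therefore contributes at most $3B\cdot\delta/B+(3B/t)\cdot\delta t/B=6\delta$. □

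### 5.2 The true clause and the decoys

Write the first clause of $\Phi$ as $\ell\vee D_1$, and let $x$ be the variable of $\ell$. Let $\Phi_0$ be the rest of the formula, put $\mu_0=\mu_{\Phi_0}$, and write $\mu_0(f)$ for expectations. Consider the run of the search for $\ell$ and a given $j$. Its retained samples have the law
$$\mu=\mu_0\big(\,\cdot\mid\ell\vee(D_1\wedge\dots\wedge D_j)\big),$$
which is symmetric in the independent short clauses $D_1,\dots,D_j$.

Let $y_i$ be the first literal of $D_i$, let $v_i$ be its variable, and let $c_i$ indicate that the other literals of $D_i$ are all false. Put
$$\beta=\mathbf 1\{\ell=-1\},\qquad\omega=\beta\prod_i\mathbf 1_{D_i},\qquad\omega_i=\beta\prod_{i'\ne i}\mathbf 1_{D_{i'}},\qquad\nu=\mu_0(\,\cdot\mid\omega=1).$$
A variable is *free* in an assignment if each clause of $\Phi_0$ containing it has a true literal on another variable. Let $G$ be the event that $x$ is free. Let $G_i\subseteq G$ be the event that $x$ and $v_i$ are free and $c_i=1$. Given $\gamma\in(0,1)$, call $i$ *active* if
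$$\mu_0(\omega\mathbf 1_{G_i})\ge\gamma\,\mu_0(\omega_i)>0.$$

**Lemma 5.2.** *For each $\epsilon>0$ there is $\gamma>0$ such that for every $J$ there is $\gamma'>0$ with the following property. If $j$ is uniform on $\{1,\dots,J\}$, then with probability at least $1-\epsilon-o(1)$, the index $1$ is active and $\mu_0(\omega)\ge\gamma'$.*

*Proof.* Let $U$ be the set of variables of $\ell\vee D_1$. W.h.p. $\Phi_0$ is satisfiable, $|U|=k$, the clauses $D_2,\dots,D_j$ avoid $U$, and no clause of $\Phi_0$ has two positions in $U$. The number $N$ of clauses of $\Phi_0$ meeting $U$ is at most some $N_0(\epsilon)$, except with probability $\epsilon/3$. Removing the variables of $U$ from them leaves $N$ independent uniform short clauses outside $U$.

List $D_2,\dots,D_j$, then these $N$ short clauses, then further independent ones outside $U$. Let $e^{-X_i}$ be the probability that a uniform solution of $\Phi_0^U$ satisfies the first $i$ clauses of the list. Given $N$, the law of the nondecreasing sequence $(X_i)$ does not depend on $j$. Apply (1) with the assignment that makes $y_1$ the only true literal of $\ell\vee D_1$. This gives
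$$\frac{\mu_0(\omega\mathbf 1_{G_1})}{\mu_0(\omega_1)}\ge2^{-k}e^{-(X_{j-1+N}-X_{j-1})},\qquad\mu_0(\omega)\ge2^{-k}e^{-X_{J+N}}.$$
By Lemma 4.1 with $a=k$ and $b=N+1$, there is $c=c(\epsilon)$, independent of $J$, such that $X_{J+N}\le cJ$ except with probability $\epsilon/3+o(1)$. In that case
$$\frac1J\sum_{j=1}^J(X_{j-1+N}-X_{j-1})\le\frac{NX_{J+N}}J\le N_0c.$$
Markov's inequality over $j$ finishes the proof. □

### 5.3 Proof of Theorem 3.3

By symmetry among clauses and positions, and Markov's inequality, it suffices to show that $v_1\in S(\ell)$ w.h.p.

We choose constants in the following order: $\epsilon$, then $\gamma$ from Lemma 5.2, then a large $J$, then $\gamma'$, and finally a small $\delta$. We let $n\to\infty$ last. Take $j$ uniform on $\{1,\dots,J\}$. When $\mu_0(\omega)\ge\gamma'$, a sample is retained with probability at least $\gamma'$, so w.h.p. the run is not abandoned. We may therefore analyze a run with an unlimited supply of samples. Let
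$$I=\{i\le j:\ i\text{ is active and }v_i\notin S_t\}.$$
We will show that
$$|I|\le36\gamma^{-5}\quad\text{with probability at least }1-2\epsilon-o(1).\tag{6}$$
Since the $D_i$ are exchangeable, $\mathbf P[1\in I]=\mathbf E[|I|/j]$. Lemma 5.2 and (6) then give
$$\mathbf P[v_1\notin S_t]\le3\epsilon+36\gamma^{-5}\,\frac{1+\log J}J+o(1).$$
This can be made arbitrarily small, which proves the theorem.

**Test functions.** Apply Lemma 5.1 to $\mu_0$. Unmarked norms and inner products refer to $\mu_0$. Write $\rho_i=y_i-\pi_i$ for the residual of $v_i$, multiplied by the sign of the literal $y_i$. Put
$$h_i=\mathbf 1_{G_i}-\rho_i.$$
For $A\subseteq\{1,\dots,j\}$, define $f_A$ recursively by $f_\emptyset=0$ and
$$f_{A\cup\{i\}}=\mathrm{clip}\big(f_A+\tfrac{\gamma^3}{18}h_i\big)\qquad(A\subseteq\{1,\dots,i-1\}),$$
where clip truncates values to $[0,1]$. For $A\subseteq\{1,\dots,i-1\}$, each of the functions
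$$1-\beta,\qquad\omega_i,\qquad\omega_if_A(1-c_i/2),\qquad\omega_if_Ac_i\tag{7}$$
is determined by data independent of the uniform variable $v_i$. So for small $\delta$, with probability at least $1-\epsilon$, we have $\Delta_{v_i}\le\sqrt\delta$ on all the functions (7), for all $i$ and $A$.

We assume this, and that $\mu_0(\omega)\ge\gamma'$. We also assume two events that hold w.h.p. The first is that the variables of $\ell,D_1,\dots,D_j$ are distinct and pairwise non-adjacent in $\Phi_0$. The second is that the empirical means in round $u$ of the run are accurate to within $2^{-|S_u|}/t$, for every $u$. This follows from Hoeffding's inequality and a union bound over all sets satisfying (3).

Below, a quantity is *negligible* if it is $O(\delta^{1/4}/\gamma')+o(1)$. We take $\delta$ small enough that the negligible terms are smaller than $\gamma^2/4$.

**Step 1: the functions $f_A$ detect the effect of $D_i$.** Let $f=f_A$ with $A\subseteq\{1,\dots,i-1\}$. We have $\omega=\omega_i(1-c_i/2+c_iy_i/2)$ and $y_i=\pi_i+\rho_i$. Hence
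$$\mu_0(\omega f\rho_i)=\langle\rho_i,\omega_if(1-c_i/2)\rangle+\tfrac12\langle\rho_i,\omega_ifc_i\pi_i\rangle+\tfrac12\mu_0(\omega_ifc_i\rho_i^2).$$
The first two terms are $O(\sqrt\delta)$, because $\pi_i\in\mathcal L_B$ and $\|\pi_i\|\le2$.

For the third, pair each solution of $\Phi_0$ in $G_i\cap\{\omega=1\}$ with the solution obtained by flipping $v_i$. These pairs are disjoint, since $y_i=1$ on the first member. The flip preserves $\omega_i$ and $c_i$. It changes each $h_{i'}$ with $i'\ne i$, and hence $f$, by $o(1)$. It changes $\rho_i$ by $2-o(1)$, so the two values of $\rho_i^2$ sum to at least $2-o(1)$. The third term is therefore at least $\mu_0(\omega f\mathbf 1_{G_i})-o(1)$. Dividing by $\mu_0(\omega)$, we obtain
$$\nu(f_Ah_i)\le\gamma^2/4.\tag{8}$$

We also need a bound on the norm of $h_i$. We have
$$\mu_0(\omega_i\rho_i^2)=\mu_0(\omega_iy_i\rho_i)+O(\sqrt\delta)\le\tfrac12\mu_0(\omega_i)+\tfrac12\mu_0(\omega_i\rho_i^2)+O(\sqrt\delta).$$
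For active $i$ we have $\mu_0(\omega_i)\le\mu_0(\omega)/\gamma$. Since $\omega\le\omega_i$, it follows that $\nu(\rho_i^2)\le2/\gamma$, and so
$$\nu(h_i^2)\le9/\gamma.\tag{9}$$

**Step 2: missed variables are imitated by averages.** Regard the sets $S_u$ as fixed. Let $E_u$ be conditional expectation under $\mu$ given $\sigma_{S_u}$, and put $P=\frac1t\sum_{u<t}E_u$. For $v\notin S_u$, let $v[u]\in S_{u+1}\setminus S_u$ be the variable chosen from the type of $v$. For $v\in S_u$, put $v[u]=v$.

Equality of types and accuracy of the means give $\mu(|E_u\sigma_v-E_u\sigma_{v[u]}|)\le3/t$. The functions $\sigma_{v[u]}-E_u\sigma_{v[u]}$ are martingale differences, each of norm at most $1$ in $L^2(\mu)$. Therefore
$$\Big\|P\sigma_v-\frac1t\sum_{u<t}\sigma_{v[u]}\Big\|_\mu\le\frac4{\sqrt t}\qquad\text{for every }v.\tag{10}$$

Let $i\in I$. Replace each $\sigma_v$ in the linear form $\rho_i$ by the average in (10), and call the result $g_i$. Then $\|P\rho_i-g_i\|_\mu=o(1)$.

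We claim that $g_i\in\mathcal L_{3B}$. Its coefficients have absolute sum at most $B+1$. A variable is newly chosen in at most one round, and receives weight at most $(B+1)/t$ in that round. In the rounds when it already belongs to $S_u$, it stands only for itself. Since $v_i\notin S_t$, this adds at most $B/t$ to its weight. The claim follows.

**Step 3: one function fails to detect the effect of every missed clause.** Since $x\in S_0$, each $E_u$ acts separately on $\{\beta=0\}$ and on $\{\beta=1\}$. On the first set $\mu$ is proportional to $\mu_0$, and on the second it is proportional to $\nu$. For $i\in I$ we have $\|(1-\beta)g_i\|\le1+o(1)$, and so
$$\|(1-\beta)P\rho_i\|^2\le\frac1t\sum_{u<t}\|(1-\beta)E_u\rho_i\|^2=\langle\rho_i,(1-\beta)P\rho_i\rangle=\langle\rho_i,(1-\beta)g_i\rangle+o(1)\le\sqrt\delta+o(1).$$
Hence $\|(1-\beta)g_i\|\le\delta^{1/4}+o(1)$.

Flipping $x$ maps the solutions of $\Phi_0$ in $G\cap\{\omega=1\}$ injectively to solutions with $\beta=0$, and changes $g_i$ by $o(1)$. So $\nu(\mathbf 1_Gg_i)$ is negligible, and hence so is $\nu(\mathbf 1_GP\rho_i)$.

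Now put $f^*=P\mathbf 1_G$, which takes values in $[0,1]$. As $P$ is self-adjoint on $L^2(\nu)$, we have just shown that $\nu(f^*\rho_i)$ is negligible. On the other hand, since $G_i\subseteq G$ and $i$ is active,
$$\nu(f^*\mathbf 1_{G_i})\ge\frac1t\sum_{u<t}\nu\big((E_u\mathbf 1_{G_i})^2\big)\ge\nu(G_i)^2\ge\gamma^2.$$
Therefore
$$\nu(f^*h_i)\ge3\gamma^2/4\qquad\text{for all }i\in I.\tag{11}$$

**Step 4: few clauses are missed.** Let $i\in I$ and $A=I\cap\{1,\dots,i-1\}$. By (8) and (11), $\nu((f^*-f_A)h_i)\ge\gamma^2/2$. Clipping does not increase the distance to $f^*$, so (9) gives
$$\|f^*-f_{A\cup\{i\}}\|_\nu^2\le\|f^*-f_A\|_\nu^2-\frac{\gamma^5}{18}+\frac{\gamma^6}{18^2}\cdot\frac9\gamma=\|f^*-f_A\|_\nu^2-\frac{\gamma^5}{36}.$$
The squared distance is initially at most $1$. Hence $|I|\le36\gamma^{-5}$, which proves (6). □

## 6 Future Work

We do not know whether quadratic time is necessary. Both stages compare each variable with all the others, and fast methods for finding correlated pairs might avoid this. It would also be useful to replace the search by one with reasonable quantitative guarantees, since Lemma 5.1 gives only tower-type bounds.

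A second direction is random graph colorings, the example proposed in [18], up to the colorability threshold. Our proof does not cover them. Lemma 4.2 needs trees that imitate a hard constraint arbitrarily well, and for colorings a tree joining two non-adjacent vertices couples them only weakly.

## A Proof of Lemma 2.3

Let $Z(n,a)$ be the number of solutions of a formula on $n$ variables with a $\mathrm{Poisson}(an)$ number of uniform clauses. Put $\epsilon_n=n^{-1/20}$. The first moment bound gives $\alpha_{\rm sat}<2^k$.

We first show that the event $Z\ge z$ has a narrow transition window. For $z=1$ this is due to [7, 17], and we follow the presentation in [12]. The handling of a general level $z$ follows [1].

**Lemma A.1.** *For large $n$, all $z>0$ and all $\epsilon_n\le a\le2^k$: if $\mathbf P[Z(n,a)\ge z]\ge\epsilon_n$, then $\mathbf P[Z(n,a-\epsilon_n)\ge z]\ge1-\epsilon_n$.*

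*Proof.* Realize the formulas $\Phi_{n,j}$ as prefixes of one sequence of clauses $C_1,C_2,\dots$. Put $\bar m=2^{k+1}n$, and let $\tau$ count the $j\in\{0,\dots,\bar m\}$ with $Z(\Phi_{n,j})\ge z$. We show that $\mathbf{Var}\,\tau=O(n^{1+2/k}\log^2n)$, uniformly in $z$. By Chebyshev's inequality, $\tau$ and the Poisson numbers of clauses then lie within $n^{0.9}$ of their means with probability $1-O(n^{-0.1})$. This implies the lemma.

If $Z(F)\ge z$, let $\eta(F)$ be the fraction of literals $\ell$ with $Z(F\wedge\ell)<z$. Otherwise put $\eta(F)=0$. Let $\tau_i$ be the count obtained when $C_i$ is omitted from every prefix, and let $F_j$ be the $j$th prefix without $C_i$. Then $\tau_i-\tau$ counts the $j\ge i$ with $Z(F_j)\ge z>Z(F_j\wedge C_i)$. Given $F_j$, this event has some probability $p\le\eta(F_j)^k$. It occurs for both $j$ and $j+h$ with conditional probability at most $p(1-p)^h$. The sum of these bounds over $h$ is at most $\min\{1,\bar mp\}\le\bar m^{1/k}\eta(F_j)$. The Efron–Stein inequality now gives
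$$\mathbf{Var}\,\tau\le\sum_i\mathbf E(\tau_i-\tau)^2\le2\bar m^{1+1/k}\sum_{j<\bar m}\mathbf E\,\eta(\Phi_{n,j}).\tag{12}$$

Except with probability $O(1/n)$, the variable of a given literal $\ell$ lies in $N\le\log n$ clauses of $\Phi_{n,j}$, once in each. Let $F$ be the rest of the formula, on $n-1$ variables. Then $Z(\Phi_{n,j})\ge z>Z(\Phi_{n,j}\wedge\ell)$ implies $Z(F)\ge z/2$ and $Z(F\wedge\Xi_N)<z$, where $\Xi_N$ consists of the remainders of the $N$ clauses.

We replace each short clause by $w=1+\lceil n^{1/k}\rceil$ ordinary clauses. For any formula $F'$ and level $z'$, let $\zeta$ be the fraction of literals $y$ with $Z(F'\wedge y)<z'$. After adding a short clause, the count is below $z'$ with probability at most $\zeta^{k-1}$. After adding $w$ ordinary clauses, it is below $kz'$ with probability at least
$$1-(1-\zeta^k)^w\ge\frac{w\zeta^k}{1+(w-1)\zeta^k}.$$
This is at least $\zeta^{k-1}$ when $\zeta\ge1/(w-1)$. So each replacement multiplies the level by $k$ and loses at most $n^{1/k-1}$ in probability. After $N$ replacements, add $w$ more clauses. By Markov's inequality, they take a count below $k^Nz$ to one below $z/2$, except with probability $2k^N(1-2^{-k})^w\le1/n$.

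Writing $Z'_j=Z(\Phi_{n-1,j})$ for nested prefixes, we obtain
$$\mathbf E\,\eta(\Phi_{n,j})\le\sum_{N\le\min\{j,\log n\}}\mathbf P\big[Z'_{j-N}\ge z/2>Z'_{j-N+(N+1)w}\big]+O(n^{1/k-1}\log^2n).$$
For fixed $N$, the probabilities sum over $j$ to at most $(N+1)w$. So the sum in (12) is $O(n^{1/k}\log^2n)$, as required. □

The second ingredient is the interpolation of [1, 4, 10], with blocks of different densities.

**Lemma A.2.** *Let $n=\sum_in_i$ and $a,a_i>0$, with $na^{-1/(k-1)}\ge\sum_in_ia_i^{-1/(k-1)}$. If independent counts satisfy $\mathbf P[\prod_iZ(n_i,a_i)\ge z]\ge0.9$, then $\mathbf P[Z(n,a)\ge z/4]\ge1/2$.*

*Proof.* Split the variables into blocks of sizes $n_i$. For $u\in[0,1]$, take $\mathrm{Poisson}(uan)$ uniform clauses, together with $\mathrm{Poisson}((1-u)a_in_i)$ uniform clauses inside block $i$ for each $i$. Let $Z_u$ be the number of solutions, and put $\lambda=4/z$. A further clause violated by $V$ solutions increases $e^{-\lambda Z_u}$ by $e^{-\lambda Z_u}\sum_{p\ge1}(\lambda V)^p/p!$. Therefore
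$$\frac{d}{du}\mathbf Ee^{-\lambda Z_u}=\mathbf E\Big[e^{-\lambda Z_u}\sum_{p\ge1}\frac{\lambda^p}{p!}\sum_{\sigma^1,\dots,\sigma^p}\Big(anx^k-\sum_ia_in_ix_i^k\Big)\Big].$$
The inner sum is over $p$-tuples of solutions. Here $x$ is the fraction of literals that are false in all $p$ solutions, and $x_i$ is the same fraction within block $i$. By Hölder's inequality,
$$(nx)^k=\Big(\sum_in_ix_i\Big)^k\le\Big(\sum_ia_in_ix_i^k\Big)\Big(\sum_in_ia_i^{-1/(k-1)}\Big)^{k-1}\le\frac{n^{k-1}}a\sum_ia_in_ix_i^k.$$
So the derivative is nonpositive. Hence $\mathbf P[Z_1<z/4]\le e\,\mathbf Ee^{-\lambda Z_0}\le e(0.1+e^{-4})<1/2$. □

*Proof of Lemma 2.3.* For $0<a<\alpha_{\rm sat}$, let $f_n(a)$ be the largest $y$ with $\mathbf P[\log Z(n,a)\ge yn]\ge1/2$. It is nonincreasing in $a$, and lies in $[0,\log2]$ for large $n$. Let $\underline f$ and $\overline f$ be its lower and upper limits.

Lemmas A.1 and A.2 give $f_{2n}(a-\epsilon_n)\ge f_n(a)-1/n$. Fix $a'<a$ and a large $n$, and put $n_j=2^jn$. Since $\sum_j\epsilon_{n_j}=O(\epsilon_n)$, iteration gives
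$$\mathbf P\big[\log Z(n_j,a')\ge n_j(f_n(a)-2/n)\big]\ge1-\epsilon_{n_j}\qquad\text{for all }j.$$
Given $Q\ge2$ and a large $N$, choose $j$ with $Q\le N/n_j<2Q$. Split $N$ into blocks of size $n_j$ and one last block of size in $[n_j,2n_j)$. At density $a'$ the last block is satisfiable w.h.p. Lemma A.2 gives $\underline f(a')\ge(1-2/Q)f_n(a)-2/n$. Hence
$$\underline f(a')\ge\overline f(a)\qquad\text{whenever }a'<a.\tag{13}$$

Now regard $\underline f$ and $\overline f$ as nondecreasing functions of $u=a^{-1/(k-1)}$. Applying the two lemmas to blocks of sizes $\lfloor pn\rfloor$ and $n-\lfloor pn\rfloor$ gives
$$\underline f(u)\ge p\underline f(u_1)+(1-p)\underline f(u_2)\qquad\text{whenever }u>pu_1+(1-p)u_2.$$
So the right limit $\phi(u)=\underline f(u+)$ is concave on an open interval, and hence locally Lipschitz. By monotonicity and (13), we have $\phi(u')\le\underline f(u)\le\overline f(u)\le\phi(u)$ for all $u'<u$. Thus $f_n\to\phi$. We return to the variable $a$, in which $\phi$ is also locally Lipschitz.

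Finally, choose $\gamma$ so that $a\pm3\gamma\in(0,\alpha_{\rm sat})$ and $|\phi(a\pm3\gamma)-\phi(a)|<\epsilon/2$. Lemma A.1, applied at density $a+3\gamma$, gives
$$\mathbf P[\log Z(n,a+2\gamma)\ge n(\phi(a)-\epsilon)]\ge1-\epsilon_n.$$
It also gives $\mathbf P[\log Z(n,a-2\gamma)\ge n(\phi(a)+\epsilon)]<\epsilon_n$, since otherwise $f_n(a-3\gamma)\ge\phi(a)+\epsilon$. When $|m'/n-a|\le\gamma$, the number $m'$ lies between the two Poisson numbers of clauses except with exponentially small probability. The lemma follows by monotonicity. □
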